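# A golden ratio threshold for density generated designs in Hermite spline approximation of a singular random process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a random process have quadratic mean smoothness $a$ on $[0,1]$ and behave, away from the origin, like an integrated fractional Brownian motion of noninteger smoothness $s$. Let it be interpolated by composite Hermite splines that use $r$ derivatives, $a<r<s<2r+2$, and suppose that $n$ free knots give an $L_p$ mean error $O(n^{-s})$. We study what can be guaranteed when the knots must be the $i/n$-quantiles of one density. The answer depends on how
$$\rho=\frac{(s-a)(r+1/p)}{(r-a)(s+1/p)}$$
compares with the golden ratio $\varphi$. For $\rho<\varphi$, we construct a Gaussian process whose errors are unbounded for every density bounded away from zero. If all positive continuous densities on $(0,1]$ are allowed, some power rate can be guaranteed if and only if $\rho>\varphi$. For $\rho<\varphi$, a series test describes exactly which monotone rates can be guaranteed.

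**Keywords**: Hermite splines, random process, quasi regular design, lower bound, Farey fractions

## 1 Introduction

Let a random process $X(t)$, $t\in[0,1]$, lose part of its quadratic mean (q.m.) smoothness at $t=0$, and let it be reconstructed by a Hermite spline. The customary way to place the knots, due to Sacks and Ylvisaker (1966), is to fix a density and take its $i/n$-quantiles. Abramowicz and Seleznjev (2011) proved that this removes the effect of the singularity under their condition (C), which is stated through regularly varying majorants. They conjectured that their theorem extends to more processes and densities. The natural limit for such an extension is the class of processes whose singularity can be removed by *some* choice of knots. We show that on this class, quantile designs can fail completely.

In detail, let $X$ have smoothness $a$ on $[0,1]$ and $s$ on $(0,1]$, and let the spline use $r$ derivatives, $a<r<s$. Let $\rho$ be as in the abstract and $\varphi=(1+\sqrt5)/2$. For $\rho<\varphi$, we construct a Gaussian process for which free knots give the rate $n^{-s}$ with the same constant as for the integrated fractional Brownian motion. Yet its errors are unbounded for every density admitted by Abramowicz and Seleznjev. Densities that are not bounded away from zero restore convergence, but the best rate they can guarantee for $\rho<\varphi$ is
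$$\exp\{-(\log n)^{\theta+o(1)}\},\qquad \theta=\log\rho/\log\varphi<1 .$$
They guarantee a power rate exactly when $\rho>\varphi$.

The obstruction is arithmetic. The process oscillates on nested intervals of lengths about $\exp(-\rho^i)$, and a knot in one interval is harmless only if both adjacent knots lie in the preceding interval. Free knots meet this requirement cheaply. For quantile designs, it forces the smallest sample sizes $Q_i$ at which the intervals receive a knot to satisfy $Q_{i+1}>Q_iQ_{i-1}$. Thus $\log Q_i$ grows at least like $\varphi^i$.

For processes without singularity, optimal densities are studied in Su and Cambanis (1993), Seleznjev (2000), and Ritter (2000). For deterministic functions, see de Boor (1973) and DeVore (1998). The closest earlier separation known to us is in Hashorva et al. (2012). There, for piecewise constant approximation under variable smoothness, regular and power type densities lose a power of $\log n$. Diophantine effects for *prescribed* nodes are classical in quadrature (Davis and Rabinowitz, 1965; Lubinsky and Rabinowitz, 1984) and in trigonometric interpolation (Gosselin, 1959). Here the density may be adapted to the process. Our upper bounds use nested intervals placed next to rationals, in the manner of Jarník (1931). The golden ratio arises from a similar recurrence in a different Diophantine problem (Davenport and Schmidt, 1969; Roy, 2004).

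Notation is fixed below. Section 2 states the results, Section 3 evaluates the threshold in some standard cases, and Section 4 gives the proofs.

### 1.1 Basic notation

Write $\|\xi\|=(\mathrm E\,\xi^2)^{1/2}$. Let $\|X\|_{p,I}$ be the $L_p(I)$ norm of $t\mapsto\|X(t)\|$, $1\le p\le\infty$. We omit $I$ if $I=[0,1]$ and set $1/\infty=0$. Derivatives are taken in q.m., and polynomials have coefficients in $L^2(\Omega)$.

Throughout, we fix $p$, integers $l,m,r\ge0$, an odd integer $q$, and $0<\alpha\le1$, $0<\beta<1$. Put $a=l+\alpha$, $s=m+\beta$, $k=2r+1$, and assume
$$a<r\le m\le k,\qquad l\le q\le 2l+1. \tag{1}$$
The inequality $a<r$ says that the spline uses derivatives which the global smoothness does not control. Let
$$\gamma=\frac1{s+1/p},\quad \sigma=\gamma(s-a),\quad \mu=\frac{r-a}{\sigma},\quad \rho=\frac{r+1/p}{\mu},\quad \theta=\frac{\log\rho}{\log\varphi}.$$
Then $0<\gamma,\sigma<1$. Also $\rho>1$, since $(x+1/p)/(x-a)$ decreases for $x>a$.

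A design $T=\{0=t_0<\dots<t_n=1\}$ has $n$ *cells* $[t_{v-1},t_v]$, and $|T|$ is their largest length. On a cell, $H_kX$ is the polynomial of degree at most $k$ that matches $X,\dots,X^{(r)}$ at both endpoints. The *composite Hermite spline* $H_{q,k}(X,T)$ equals $H_qX$ on the first cell and $H_kX$ on the others. Set
$$e(T)=\|X-H_{q,k}(X,T)\|_p,\qquad e_n^*=\inf\{e(T):T\text{ has }n\text{ cells}\}.$$

A *density* is a positive continuous function $h$ on $(0,1]$ with integral one. Its quantile function $G$ generates the designs $T_n(h)=\{G(v/n):0\le v\le n\}$, and $e_n(h)=e(T_n(h))$. The quasi regular sequences of Abramowicz and Seleznjev (2011) have $G'$ continuous on $[0,1]$, so their densities satisfy $\inf h>0$.

We use the process classes of that paper.

(i) $X\in\mathcal C^{l,\alpha}([0,1],M)$ if $\|X^{(l)}(t')-X^{(l)}(t)\|\le M|t'-t|^\alpha$ on $[0,1]$.

(ii) $X\in\mathcal{CB}^{m,\beta}((0,1],c,V)$, for positive continuous $c,V$ on $(0,1]$, if the ratio $\|X^{(m)}(t')-X^{(m)}(t)\|^2/|t'-t|^{2\beta}$ is at most $\max_{[t,t']}V$ and tends to $c(t)$ as $t'\to t$, uniformly on compact subsets of $(0,1]$.

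Let $B_m$ be the $m$-fold integrated fractional Brownian motion with Hurst parameter $\beta$, and let $b=\|B_m-H_kB_m\|_p$ for the single cell $[0,1]$.

Denote by $\mathcal K$ the class of processes that satisfy (i) and (ii) for some $M,c,V$ and have $e_n^*=O(n^{-s})$. Denote by $\mathcal K_0$ the class of zero mean Gaussian members of $\mathcal K$ with
$$c\equiv1,\qquad \int_0^1V(t)^{\gamma/2}dt<\infty,\qquad \lim_{n\to\infty}n^se_n^*=b .$$

## 2 Results

Condition (1) is assumed in every statement. We begin with densities bounded away from zero.

**Theorem 1.** *Let $\rho<\varphi$. There is $X\in\mathcal K_0$ such that $\limsup_{n\to\infty}e_n(h)=\infty$ for every density $h$ with $\inf h>0$.*

**Remark 1.** (i) For this process, the usual formula $h^*\propto c^{\gamma/2}$ gives the uniform density. The proof shows that a shifted equidistant grid with $o(n)$ additional knots is indeed asymptotically optimal. Nevertheless, no quasi regular sequence is even convergent.

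(ii) Condition (C) cannot be replaced by an integrability condition on $V$ together with a bound on the first knot. Take $h\propto V^{\gamma/2}+t^{-y}$ with $y<1$ close to 1. Then $h(t)\to\infty$ as $t\to0$, $\|V^{1/2}h^{-s}\|_p<\infty$, and $G(u)=o(u^{s/(a+1/p)})$. The errors are still unbounded.

Next we allow all densities and determine the loss.

**Theorem 2.** *Let $\eta_n\in(0,1]$ be nonincreasing and tend to zero, and put*
$$\Sigma=\sum_{n\ge2}\frac{\log(1/\eta_n)}{n(\log n)^{1+\theta}} .$$

*(i) If $\rho\le\varphi$ and $\Sigma=\infty$, there is $X\in\mathcal K_0$ such that $\limsup e_n(h)/\eta_n=\infty$ for every density $h$.*

*(ii) If $\rho<\varphi$ and $\Sigma<\infty$, then for every $X\in\mathcal K$ there is a density $h$ with $e_n(h)=O(\eta_n)$.*

For instance, when $\rho<\varphi$, the rate $\exp\{-(\log n)^\theta(\log\log n)^{-y}\}$ is attainable for every $X\in\mathcal K$ if and only if $y>1$.

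**Theorem 3.** *(i) If $\rho\le\varphi$, there is $X\in\mathcal K_0$ such that $\limsup n^\kappa e_n(h)=\infty$ for every $\kappa>0$ and every density $h$.*

*(ii) If $\rho>\varphi$, there is $\kappa>0$ such that for every $X\in\mathcal K$ some density $h$ gives $e_n(h)=O(n^{-\kappa})$.*

Some restriction on $\rho$ is needed in Theorem 1 as well.

**Proposition 1.** *Let $\rho>2$ and $X\in\mathcal K$. Then $e_n(h)=O(n^{-\kappa})$ for some $\kappa>0$ and some density $h$ that is positive and continuous on $[0,1]$.*

**Remark 2.** The lower bounds hold along infinitely many $n$, which depend on $h$. Their proofs use only that $G$ is an increasing homeomorphism, Lipschitz in the case of Theorem 1. We do not determine the best $\kappa$ in Theorem 3(ii), nor whether Theorem 1 holds for $\varphi\le\rho\le2$.

## 3 Numerical examples

**Example 1.** Consider cubic splines with a linear first piece, for processes locally like the integrated Brownian motion. Here $l=0$, $q=r=m=1$, and $\beta=1/2$.

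| Norm | $\rho$ | $\rho=\varphi$ at | $\theta$ for $\alpha=1/2$ |
|---|---|---|---|
| $p=2$ | $(9-6\alpha)/(8-8\alpha)$ | $\alpha\simeq0.568$ | $0.843$ |
| $p=\infty$ | $(3-2\alpha)/(3-3\alpha)$ | $\alpha\simeq0.650$ | $0.598$ |

Thus for $\alpha=1/2$ and $p=2$, there is a process with $e_n^*\sim bn^{-3/2}$ for which every density gives $e_n(h)>\exp\{-(\log n)^{0.85}\}$ infinitely often.

**Example 2.** Let $r=m\ge2$, $\beta=1/2$, and $a\le m-1$. For every $p$,
$$\rho<\frac{s-a}{r-a}\le\frac32<\varphi .$$
So the divergence in Theorem 1 is compatible with arbitrarily high finite smoothness on $[0,1]$.

## 4 Proofs

The letters $C,c_1$ denote positive constants that may change from line to line. We first record three elementary facts.

If $P$ is a polynomial of degree at most $k$ and $t$ lies in an interval $I$, then
$$\|P^{(j)}(t)\|\le C|I|^{-j-1/p}\|P\|_{p,I}. \tag{2}$$
This follows from the scalar inequality by taking inner products with unit vectors.

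Up to a polynomial of degree $m$, the process $u\mapsto B_m(t+wu)$ has the law of $w^sB_m(u)$. Hence on a cell $I$,
$$\|B_m-H_kB_m\|_{p,I}=b|I|^{1/\gamma},\qquad \inf_{\deg P\le k}\|B_m-P\|_{p,I}=b_0|I|^{1/\gamma}. \tag{3}$$
Here $b_0>0$, because these polynomials form a closed subspace that does not contain $B_m$.

For $X$ satisfying (i) and (ii) of Section 1.1, define the continuous function
$$D(t)=\max\Big\{1,\ \max_{a<j\le r}\|X^{(j)}(t)\|^{(r-a)/(j-a)}\Big\},\qquad t\in(0,1].$$
For $t$ in a cell $[x,y]$ of length $w$,
$$\|X(t)-H_{q,k}(X,T)(t)\|\le\begin{cases}Cw^a,&x=0,\\ Cw^a+Cw^r(D(x)+D(y)),&x>0.\end{cases} \tag{4}$$
To see this, let $Y$ be $X$ minus its Taylor polynomial of degree $l$ at $x$. Both splines reproduce that polynomial. On the cell, $w^j\|Y^{(j)}\|\le Cw^a$ for $j\le a$, while for $a<j\le r$,
$$w^j\|Y^{(j)}\|\le w^a(w^{r-a}D)^{(j-a)/(r-a)}\le w^a+w^rD .$$
The interpolant of $Y$ is bounded by $C\sum_jw^j(\|Y^{(j)}(x)\|+\|Y^{(j)}(y)\|)$, with $j\le l$ on the first cell and $j\le r$ on the others. This gives (4).

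For a closed interval $J\subset(0,1)$ of positive length, let $Q(J)$ be the least denominator of a fraction in $J$. Write $J\prec J'$ if $J\subset J'$ and $[(P-1)/Q,(P+1)/Q]\subset J'$ for some $P/Q\in J$ with $Q=Q(J)$.

**Lemma 1.** *If $J_2\prec J_1\prec J_0$, then $Q(J_2)>Q(J_1)Q(J_0)$.*

*Proof.* Let $P/Q\in J_1$ be the fraction given by $J_1\prec J_0$. It is reduced and $Q\ge2$. Choose $1\le Q',Q''<Q$ with $PQ'\equiv1$ and $PQ''\equiv-1\pmod Q$. The numbers
$$\frac PQ-\frac1{QQ'},\qquad \frac PQ+\frac1{QQ''}$$
are fractions with denominators $Q'$ and $Q''$. They lie in $J_0$, so $Q',Q''\ge Q(J_0)$. By the minimality of $Q$, they do not lie in $J_1$. Therefore $2/Q(J_2)\le|J_1|<2/(Q\,Q(J_0))$. ∎

We now define the processes used in the lower bounds. Let $1>\tau_1>\tau_2>\dots$ tend to zero, with $\tau_\nu\ge1/(2\nu)$. For each $\nu$, take a finite sequence $x_{\nu0},\dots,x_{\nu L_\nu}$ with
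$$x_{\nu0}\ge\nu,\qquad x_{\nu i}\ge\rho_1x_{\nu,i-1},\qquad \rho_1=(1+\rho)/2. \tag{5}$$
Put
$$d_{\nu i}=e^{-x_{\nu i}},\qquad \delta_{\nu i}=d_{\nu i}^{1/\sigma}\le d_{\nu i},\qquad I_{\nu i}=[\tau_\nu-d_{\nu i},\tau_\nu+d_{\nu i}].$$
We always take the $x_{\nu0}$ so large that the intervals $[\tau_\nu-3d_{\nu0},\tau_\nu+3d_{\nu0}]$ are disjoint and lie in $(\tau_\nu/2,1)$.

Fix a smooth function $0\le\chi\le1$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. With standard normal variables $\xi_{\nu i},\xi'_{\nu i}$, independent of each other and of $B_m$, set
$$X=B_m+\sum_{\nu\ge1}\sum_{i=1}^{L_\nu}Z_{\nu i},\qquad
Z_{\nu i}(t)=e^{-\nu-i}\delta_{\nu i}^a\,\chi\Big(\frac{t-\tau_\nu}{d_{\nu i}}\Big)\Big(\xi_{\nu i}\cos\frac t{\delta_{\nu i}}+\xi'_{\nu i}\sin\frac t{\delta_{\nu i}}\Big). \tag{6}$$
By independence, the interpolation error of $X$ is at least that of any one summand. In particular, (3) gives
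$$e(T)\ge b_0|T|^{1/\gamma}. \tag{7}$$

**Lemma 2.** *The process (6) belongs to $\mathcal K_0$.*

*Proof.* We have $\|Z_{\nu i}^{(j)}(t)\|\le Ce^{-\nu-i}\delta_{\nu i}^{a-j}$ for $j\le m+1$. Hence $Z_{\nu i}^{(l)}$ is $\alpha$-Hölder with constant $Ce^{-\nu-i}$. Since $l<m$, it follows that $X\in\mathcal C^{l,\alpha}([0,1],M)$ for some $M$. Similarly, $Z_{\nu i}^{(m)}$ is $\beta$-Hölder with constant
$$Ce^{-\nu-i}\delta_{\nu i}^{a-s}=Ce^{-\nu-i}d_{\nu i}^{-1/\gamma}. \tag{8}$$
On $(0,1]$, the double sum in (6) is locally finite and smooth. As $\beta<1$, condition (ii) holds with $c\equiv1$ and
$$V(t)=1+C\sum_{\nu,i}e^{-2\nu-2i}d_{\nu i}^{-2/\gamma}\chi\Big(\frac{t-\tau_\nu}{2d_{\nu i}}\Big).$$
Since $\gamma/2<1$, we get $\int V^{\gamma/2}\le1+C\sum e^{-\gamma(\nu+i)}<\infty$.

To bound $e_n^*$ from above, fix $0<\varepsilon<1$ and let $n$ be large. Call $Z_{\nu i}$ *active* if $\nu,i\le i_*:=\lfloor n^{1/3}\rfloor$. Let $E$ be the union of the supports of the inactive terms. By (5), $x_{\nu i}\ge\nu+(\rho_1-1)i$, so $|E|\le C\exp(-c_1n^{1/3})$. We can therefore choose $0<t_1<\exp(-n^{1/4})$ such that none of the points $t_1+v/n$, $0\le v<n$, lies in $E$.

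Take these points as knots, together with 0 and 1. For each active term, add the knots
$$\tau_\nu+\Big(v+\frac12\Big)\frac{d_{\nu i}}{K_{\nu i}},\quad -2K_{\nu i}-1\le v\le2K_{\nu i},\qquad K_{\nu i}=\lceil\varepsilon ne^{-(\nu+i)/(2s)}\rceil .$$
They exceed $\tau_\nu/2>t_1$, and their distances from $\tau_\nu$ lie between $d_{\nu i}/(2n)$ and $3d_{\nu0}$. The inactive terms with the same $\nu$, if any, are supported within $2d_{\nu,i_*+1}$ of $\tau_\nu$, and
$$d_{\nu,i_*+1}/d_{\nu i}\le\exp\{-(\rho_1-1)\rho_1^{i_*}\}=o(1/n).$$
So no knot lies in $E$. The number of cells is at most $(1+C\varepsilon)n$, with $C$ independent of $\varepsilon$.

The error on the first cell is $o(n^{-s})$ by (4). On $[t_1,1]$, there are three contributions.

- The error of $B_m$ is at most $bn^{-s}$, by (3).
- The inactive terms have zero interpolant, so they contribute $O(\exp(-n^{1/3}))$.
- The error of an active term is carried by cells of length at most $d_{\nu i}/K_{\nu i}$ and total length at most $5d_{\nu i}$. By Taylor's formula of degree $m$ and (8), this error is at most
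$$Ce^{-\nu-i}K_{\nu i}^{-s}\le C\varepsilon^{-s}e^{-(\nu+i)/2}n^{-s}.$$
For fixed $\nu,i$, it is also $O(n^{-m-1})=o(n^{-s})$, since $Z_{\nu i}$ is smooth. By dominated convergence, the active terms together contribute $o(n^{-s})$.

These bounds remain valid if further knots are added in $(t_1,1)\setminus E$. Hence $\limsup n^se_n^*\le b(1+C\varepsilon)^s$, and we let $\varepsilon\to0$.

Conversely, (3) and convexity give $e(T)\ge b(1-t_1)^{1/\gamma}n^{-s}$ for every design with $n$ cells. By (7), $t_1\to0$ whenever $e(T)\to0$. Thus $n^se_n^*\to b$. ∎

From now on, $n_i=\lfloor\exp(\varphi^i)\rfloor$, and $\Lambda_i=\log(1/\eta_{n_i})$ for a given sequence $\eta_n$.

**Lemma 3.** *Let $\eta_n,\zeta_n\in(0,1]$ be nonincreasing, with $\zeta_n\to0$. In (6), take $\tau_\nu=1/(2\nu)+\zeta_{\lceil\nu/2\rceil}^{1/2}/4$, and suppose that for all $\nu$,*
$$x_{\nu i}\ge\rho x_{\nu,i-1}+(2\nu+i-\Lambda_i)/\mu,\qquad 1\le i\le L_\nu, \tag{9}$$
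$$d_{\nu L_\nu}^2\ge\zeta_{n_{L_\nu+1}}. \tag{10}$$
*Then no density satisfies both $e_n(h)=O(\eta_n)$ and $|T_n(h)|=O(\zeta_n)$.*

*Proof.* Consider any design $T$ and a cell $\Delta$ other than the first. Suppose that $\Delta$ has one endpoint in $I_{\nu i}$ and the other outside $I_{\nu,i-1}$, where $1\le i\le L_\nu$. By (5), $d_{\nu,i-1}/d_{\nu i}\ge e^{(\rho_1-1)\nu}$. So for large $\nu$, uniformly in $i$, the length $w$ of $\Delta$ is at least $d_{\nu,i-1}/2$ and $w/\delta_{\nu i}$ is large.

At the endpoint in $I_{\nu i}$, the $r$-th derivative of $H_kZ_{\nu i}$ has norm $e^{-\nu-i}\delta_{\nu i}^{a-r}$. By (2),
$$\|Z_{\nu i}-H_kZ_{\nu i}\|_{p,\Delta}\ge e^{-\nu-i}\delta_{\nu i}^aw^{1/p}\big(c_1(w/\delta_{\nu i})^r-1\big).$$
Since $\delta_{\nu i}^{a-r}=d_{\nu i}^{-\mu}$ and $r+1/p=\mu\rho$, condition (9) gives, for large $\nu$,
$$e(T)\ge c_1\exp\{-\nu-i+\mu(x_{\nu i}-\rho x_{\nu,i-1})\}\ge c_1e^\nu\eta_{n_i}. \tag{11}$$

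Now suppose that $e_n(h)\le C\eta_n$ and $|T_n(h)|\le C\zeta_n$ for all $n$. Call $\nu$ *free* if $I_{\nu0}$ contains none of the first knots $G(1/n)$, $n\ge1$. For large $n$ and all $n'\ge n$, we have $G(1/n')\le C\zeta_n<\tau_{2n}/2$. So at most $n$ of the indices $\nu\le2n$ fail to be free, and there are infinitely many free indices.

Take a large free $\nu$. Put $L=L_\nu$, $J_i=G^{-1}(I_{\nu i})$, and $Q_i=Q(J_i)$. The $Q_i$ are nondecreasing in $i$, and $Q_0\ge1/\max J_0\to\infty$ as $\nu\to\infty$. We may assume $\log Q_0\ge\varphi^3$. We prove by induction that
$$\log Q_i\ge\varphi^{i+2}\quad(0\le i\le L),\qquad J_i\prec J_{i-1}\quad(1\le i\le L).$$

The case $i=0$ is clear. Let $i\ge1$ and $P/Q_i\in J_i$. Since $\nu$ is free, $P\ge2$, so neither cell of $T_{Q_i}(h)$ adjacent to $G(P/Q_i)$ is the first cell. By the induction hypothesis, $Q_i\ge Q_{i-1}>n_i$, and so $e_{Q_i}(h)\le C\eta_{n_i}$. For large $\nu$, (11) then forces both adjacent knots into $I_{\nu,i-1}$. This means $J_i\prec J_{i-1}$. The bound on $Q_i$ follows from $Q_1\ge Q_0$ if $i=1$, and from Lemma 1 and $\varphi^2=\varphi+1$ if $i\ge2$.

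Finally, let $n=Q_L-1\ge n_{L+1}$. The design $T_n(h)$ has no knot in $I_{\nu L}$. By (10),
$$C\zeta_n\ge|T_n(h)|\ge d_{\nu L}\ge\zeta_n^{1/2}.$$
This is impossible for large $\nu$, because $n\ge Q_0-1\to\infty$. ∎

*Proof of Theorem 1.* Take $\eta_n\equiv1$ and $\zeta_n=1/n$, and define $x_{\nu i}$ by equality in (9). Then (5) holds, and $x_{\nu i}=O(\rho^i)$ for each fixed $\nu$. As $\rho<\varphi$, we can choose $L_\nu$ with $2x_{\nu L_\nu}\le\log n_{L_\nu+1}$, which is (10). By Lemma 2, $X\in\mathcal K_0$. If $\inf h>0$, then $|T_n(h)|=O(1/n)$, so $e_n(h)$ is unbounded by Lemma 3. ∎

The upper bounds rest on two more lemmas. The first is a weak type interpolation inequality, proved by the usual telescoping argument of approximation theory.

**Lemma 4.** *If $X\in\mathcal K$, then $|\{t:D(t)\ge y\}|\le Cy^{-1/\mu}$ for all $y>0$.*

*Proof.* Fix $\delta\in\{1,1/2,1/4,\dots\}$. For $i\ge0$, put
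$$\delta_i=2^{-i}\delta,\qquad w_i=\delta^\sigma2^{-i\gamma(s-r)/2},\qquad n=\lceil w_i/\delta_i\rceil .$$
Take a composite spline $H$ with $n$ cells and error at most $C_0n^{-s}$. Among the dyadic intervals $I$ of length $\delta_i$, discard those with a knot in the interior and those with
$$|I|^{-1/p}\|X-H\|_{p,I}>C_0n^{-s}w_i^{-1/p}.$$
Each of these two families has total length at most $w_i$. On every remaining interval, $H$ is a polynomial and
$$|I|^{-1/p}\|X-H\|_{p,I}\le C_0\delta_i^sw_i^{-1/\gamma}=C_0\delta^a2^{-i(s+r)/2}. \tag{12}$$
The intervals discarded for all $i\ge0$ have total length at most $C\delta^\sigma$.

Let $t\in(0,1)$ be a nondyadic point outside them, and let $P_i$ be the polynomial on the interval of length $\delta_i$ that contains $t$. For $a<j\le r$, (2) and (12) give
$$\|P_{i+1}^{(j)}(t)-P_i^{(j)}(t)\|\le C\delta^{a-j}2^{-i(s-r)/2}.$$
Comparing $P_0$ with the Taylor polynomial of degree $l$ at $t$ gives $\|P_0^{(j)}(t)\|\le C\delta^{a-j}$. Comparing $P_i$ with the Taylor polynomial of degree $r$, whose remainder is $o(\delta_i^r)$, gives $P_i^{(j)}(t)\to X^{(j)}(t)$.

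Therefore $\|X^{(j)}(t)\|\le C\delta^{a-j}$. So $D\le C\delta^{a-r}=C(\delta^\sigma)^{-\mu}$ outside a set of measure at most $C\delta^\sigma$, which implies the assertion. ∎

**Lemma 5.** *Let $X\in\mathcal K$, $1<\lambda\le\rho'\le\rho$, $\rho'<2$, $\lambda\ne\varphi$, and $\mu'=(r+1/p)/\rho'$. There are increasing integers $N_i$, depending only on $\lambda$, with $\log N_i=O(\max(\lambda,\varphi)^i)$ and the following property. If $\lambda^i\le x_i\le2\lambda^i$ for $i\ge1$ and $x_i\sim\lambda^i$, then for some density $h$,*
$$e_n(h)\le Ce^{-ax_i}+Ce^{-\mu'(\rho'x_i-x_{i+1})},\qquad N_i\le n\le N_{i+1},\quad i\ge1. \tag{13}$$

*Proof.* Note that $\mu'\ge\mu$ and $\mu'>1/p$. Put $d_0=1$ and $d_i=e^{-x_i}<1/2$ for $i\ge1$.

*Step 1: points where $D$ is small.* For $i\ge1$, let $R_i$ consist of one minimizer of $D$ from each interval $[(2v-1)d_i,2vd_i]\subset[0,1]$, $v\ge1$. By Lemma 4, the $v$-th largest value of $D$ on $R_i$ is at most $C(vd_i)^{-\mu'}$. Hence
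$$\|D\|_{\ell_p(R_i)}\le Cd_i^{-\mu'}. \tag{14}$$
Let $S_0=\{0,1\}$ and $S_i=S_{i-1}\cup R_i$. Consecutive points of $S_i$ are at most $3d_i$ apart, and $S_{i+1}$ has at most $M_i=\lceil2+(i+1)\exp(2\lambda^{i+1})\rceil$ points. Define
$$K_0=N_0=1,\qquad K_{i+1}=2M_iN_i,\qquad N_{i+1}=8M_i^2K_iN_i .$$
Then $K_i\le N_i$ and $\log N_{i+1}=\log N_i+\log N_{i-1}+O(\lambda^i)$. This gives the stated growth of $N_i$.

*Step 2: a staircase quantile function.* We match the components of $[0,1]\setminus S_i$, in order, with disjoint intervals called *gaps of level $i$*. Each gap has the form
$$J=\Big(u,\ u+\frac1{QN_i}\Big),\qquad u=P/Q\text{ reduced},\quad Q\le K_i .$$
Such an interval contains no fraction with denominator at most $N_i$. At the same time, we define a function $G_0$ outside the gaps. We start with the gap $(0,1)$, where $u=0/1$, and with $G_0(0)=0$, $G_0(1)=1$.

Suppose that $S_{i+1}$ splits the component matched with $J$ into $M'\le M_i$ parts. For $y=2,4,\dots,2(M'-1)$, choose an integer $Q_y\in(yN_i,(y+1)N_i]$ with $PQ_y\equiv-1\pmod Q$. This is possible since $Q\le N_i$. Then
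$$u_y=u+\frac1{QQ_y}\in J$$
is a fraction with denominator $Q_y\le K_{i+1}$. The points $u_y$ and the two endpoints of $J$ are at mutual distances at least $1/(4M_i^2K_iN_i)=2/N_{i+1}$.

Take $u$ and the $u_y$ as the left endpoints of $M'$ gaps of level $i+1$, and match these in order with the $M'$ parts. Each new gap is followed by a closed interval of length at least $1/N_{i+1}$, which extends to the next new gap or to the end of $J$. On this interval, let $G_0$ equal the right endpoint of the part matched with that gap.

The resulting function is nondecreasing with dense range, so it extends to a continuous nondecreasing function on $[0,1]$. It is positive on $(0,1]$, because the leftmost gap of level $i$ is $(0,1/N_i)$. Let $\omega_0$ be its modulus of continuity. A closed interval of length $1/N_i$ meets at most one gap of level $i$. Therefore
$$\omega_0(1/N_i)\le3d_i,\qquad G_0(v/n)\in S_i\quad\text{for }0\le v\le n\le N_i. \tag{15}$$
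Moreover, if $z\in S_{j+1}\setminus S_j$, then $G_0^{-1}(z)$ lies in one gap of level $j$, so its length is at most $1/N_j$.

*Step 3: smoothing.* Set $G_0=1$ on $[1,\infty)$. Let $\psi$ be continuous on $[0,1]$ and $C^1$ on $(0,1]$, with $\psi(0)=0$ and $0<\psi'\le1/8$. Such a function can be chosen below any positive continuous $f$ on $(0,1]$: take $\psi'(u)=\min(1/8,\min_{[u,1]}f)$. Put
$$G_1(u)=\int_0^1G_0(u+v\psi(u))\,dv,\qquad G=G_1+\psi-\psi(1)(2G_1-1)_+^2 .$$
The function $G_1$ is nondecreasing. It is $C^1$ on $(0,1]$, being the average of $G_0$ over $[u,u+\psi(u)]$. Further, $G(0)=0$, $G(1)=1$, and $\psi'\le G'\le G_1'+\psi'$. So $G$ is the quantile function of a density $h$.

The modulus of continuity of $G$ satisfies $\omega(y)\le2\omega_0(y)+y$. As $1/N_i\le\omega_0(1/N_i)$, we get
$$\omega(1/N_i)\le9d_i,\qquad i\ge0. \tag{16}$$
Also,
$$|G(u)-G_0(u)|\le\omega_0(\psi(u))+\psi(u)+\psi(1)\mathbf 1\{G_0(2u)>1/2\},$$
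and the indicator vanishes near zero. Since $D$ and $G_0$ are positive and continuous on $(0,1]$, we can take $\psi$ so small that
$$D(G(u))\le2D(G_0(u)),\qquad 0<u\le1. \tag{17}$$

*Step 4: the error.* Let $N_i\le n\le N_{i+1}$. By (16), all cells of $T_n(h)$ have length at most $9d_i$. Give the knot $t_v=G(v/n)$, $v\ge1$, the label $z=G_0(v/n)$. By (15) and (17), $z\in S_{i+1}\setminus\{0\}$ and $D(t_v)\le2D(z)$.

If $z\in S_{j+1}\setminus S_j$ with $j\le i$, the cells that have an endpoint labelled $z$ lie in the $G$-image of an interval of length $1/N_j+2/n\le3/N_j$. Their total length is thus at most $27d_j$. Now (4) and (14) give
$$e_n(h)\le Cd_i^a+Cd_i^r\Big(D(1)+\sum_{j=0}^id_j^{1/p}d_{j+1}^{-\mu'}\Big).$$
The logarithm of the $j$-th summand is asymptotic to $(\mu'\lambda-1/p)\lambda^j$, with a positive coefficient. So the bracket is at most a constant times its last summand. This proves (13). ∎

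*Proof of Theorem 2.* The sum of $n^{-1}(\log n)^{-1-\theta}$ over $n_i<n\le n_{i+1}$ is of exact order $\varphi^{-i\theta}=\rho^{-i}$. By monotonicity, $\Sigma<\infty$ if and only if $\sum\rho^{-i}\Lambda_i<\infty$.

(i) Take $\zeta_n=\eta_n^\gamma$ and $c_0=\min\{1/\mu,(\rho-1)\gamma/4\}$. For each $\nu$, choose $\tau_\nu$ and $x_{\nu0}$ as above. For $i=1,2,\dots$, as long as $2x_{\nu,i-1}>\gamma\Lambda_i$, define
$$x_{\nu i}=\rho x_{\nu,i-1}+(2\nu+i)/\mu-c_0\Lambda_i .$$
Then (9) holds. So does (5), because $c_0\Lambda_i\le(\rho-1)x_{\nu,i-1}/2$. The recursion must stop. Otherwise
$$\rho^{-i}x_{\nu i}=x_{\nu0}+\sum_{j=1}^i\rho^{-j}\big((2\nu+j)/\mu-c_0\Lambda_j\big)\to-\infty,$$
contrary to (5). At the last index $L_\nu$, we have $2x_{\nu L_\nu}\le\gamma\Lambda_{L_\nu+1}$, which is (10).

By Lemma 2, $X\in\mathcal K_0$. If $e_n(h)=O(\eta_n)$, then $|T_n(h)|=O(\zeta_n)$ by (7). This contradicts Lemma 3.

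(ii) Apply Lemma 5 with $\lambda=\rho'=\rho$. Since $\log N_i=O(\varphi^i)$, there is $i_1$ with $N_{i+1}\le n_{i+i_1}$ for all $i$. Put
$$x_i=\rho^i\Big(1+\min\Big\{1,\ \frac1\mu\sum_{j\ge i}\rho^{-j-1}\Lambda_{j+i_1}\Big\}\Big).$$
The series converges, so $x_i\sim\rho^i$ and $\Lambda_i=o(\rho^i)$. For large $i$, therefore,
$$\mu(\rho x_i-x_{i+1})=\Lambda_{i+i_1}\le ax_i .$$
Now (13) gives $e_n(h)\le C\eta_{n_{i+i_1}}\le C\eta_n$ for $N_i\le n\le N_{i+1}$. ∎

*Proof of Theorem 3.* (i) Take $\eta_n=\exp(-\log n/\log\log n)$ for $n\ge16$, and $\eta_n=\eta_{16}$ for smaller $n$. As $\theta\le1$, we have $\Sigma=\infty$. Also $n^{-\kappa}=O(\eta_n)$ for every $\kappa>0$. The assertion follows from Theorem 2(i).

(ii) Choose $\varphi<\lambda<\rho'<\min(\rho,2)$ and $x_i=\lambda^i$ in Lemma 5. For $N_i\le n\le N_{i+1}$, we obtain $e_n(h)=O(\exp(-c_1\lambda^i))$ and $\log n\le C\lambda^i$, where $c_1$ and $C$ do not depend on $X$. Take $\kappa=c_1/C$. ∎

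*Proof of Proposition 1.* For $0\le y\le1/2$, the function $G(u)=u+yu(1-u)$ is the quantile function of a density that is positive and continuous on $[0,1]$. Fix $\mu<\mu'<(r+1/p)/2$. By Lemma 4, $D^{1/\mu'}$ is integrable. The knot $t_v=G(v/n)$ is affine in $y$ with slope $v(n-v)/n^2$, so
$$\int_0^{1/2}\sum_{v=1}^{n-1}D(t_v)^{1/\mu'}dy\le C\sum_{v=1}^{n-1}\frac{n^2}{v(n-v)}\le Cn\log n .$$
By the Markov inequality and the Borel–Cantelli lemma, the sum under the integral is $O(n^2\log^3n)$ for almost every $y$. For such $y$, (4) and the comparison of the $\ell_p$ and $\ell_{1/\mu'}$ norms give
$$e_n(h)\le Cn^{-a}+Cn^{-r-1/p}\,n^{(1/p-\mu')_+}(n^2\log^3n)^{\mu'}.$$
This is a power rate, because $\max(2\mu',\mu'+1/p)<r+1/p$. ∎
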